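\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}
\begin{center}
{\Large\bf A Special Bilinear Time Series Model\\ on the Boundary of Its Stationarity Region}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
The bilinear model
$$Y_t=\mu+\phi Y_{t-2}+bY_{t-2}\varepsilon_{t-1}+\varepsilon_t$$
is stationary when $E\ln|\phi+b\varepsilon_1|<0$, and its estimation theory stops at that condition. This paper treats the boundary $E\ln|\phi+b\varepsilon_1|=0$. There $|Y_t|$ tends to infinity in probability, yet the series is recurrent: moderate stretches of every length occur infinitely often. The number of moderate consecutive pairs up to time $n$, divided by $\ln n$, has an exponential limit. Two is the largest lag for which recurrence holds. If $Y_{t-2}$ is replaced by $Y_{t-p}$ with $p\ge3$, three consecutive moderate observations occur only finitely often. These facts follow from a recurrence criterion for critical affine recursions with diagonal matrices, which is necessary and sufficient in dimension two and needs neither densities nor positivity. As an application, the GARCH-type maximum likelihood estimator is shown to remain strongly consistent on the boundary. Three of its four coordinates slow down to the rate $n^{1/4}$, but the usual $t$-ratios stay asymptotically normal.

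\section{Introduction}
Bilinear time series go back to Granger and Andersen (1978). We are concerned with the subclass
\begin{equation}\label{modp}
Y_t=\mu+\phi Y_{t-p}+bY_{t-p}\varepsilon_{t-q}+\varepsilon_t,\qquad 1\le q<p,
\end{equation}
where the errors $\varepsilon_t$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. Liu (1990) and Grahn (1995) studied least squares methods for models of this kind. Ling, Peng and Zhu (2014) singled out the first member of the family,
\begin{equation}\label{mod2}
Y_t=\mu+\phi Y_{t-2}+bY_{t-2}\varepsilon_{t-1}+\varepsilon_t.
\end{equation}
They obtained a stationary ergodic solution when $\gamma=E\ln|\phi+b\varepsilon_1|<0$, drew this region for normal errors, and proved that a GARCH-type maximum likelihood estimator (GMLE) is asymptotically normal inside it when $b\ne0$. We ask what happens on the curve $\gamma=0$ that bounds the region. Does the series keep coming back to moderate values, and does the estimator still work?

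To see why the first question is delicate, split (\ref{modp}) into the $p$ subsequences $\{Y_{j+np}\}_{n\ge0}$. Each is a random coefficient autoregression. When $\gamma=0$, its logarithm resembles a centered random walk reflected at zero. The series is calm only when all $p$ subsequences are moderate together, and P\'olya's theorem suggests that two of them can manage this and three cannot. However, the subsequences are dependent, because every error is the additive noise of one subsequence and the multiplier of another. Their coefficients can take both signs, so large terms can cancel. Moreover, model (\ref{mod2}) sits exactly at the threshold: we shall see that any negative correlation between the logarithms of the two multipliers would destroy recurrence.

Critical affine recursions $X_n=A_nX_{n-1}+B_n$ are well understood in dimension one; see Babillot, Bougerol and Elie (1997) and Brofferio (2003). In higher dimensions, Aoun, Brofferio and Peign\'e (2024) proved recurrence for similarities and, under further hypotheses, for invertible, rank one and nonnegative matrices. Aoun, Brofferio and Peign\'e (2026) study local contraction, and Grama, Mentemeier and Xiao (2026) study the invariant measure for nonnegative matrices. These results do not decide our question. Model (\ref{modp}) leads to diagonal matrices all of whose Lyapunov exponents vanish, and the example ${\rm diag}(a,1/a)$ shows that recurrence can fail for such matrices. The closest earlier work concerns the multidimensional Lindley process of queueing theory. It was studied by Cygan and Kloas (2018) and by Peign\'e and Woess (2021), who showed that the centered planar process is recurrent exactly when the correlation of its increments is nonnegative. Their argument uses a duality with exit times from a quadrant, which a recursion with cancellations does not have.

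As for the second question, Jensen and Rahbek (2004), Berkes, Horv\'ath and Ling (2009) and Francq and Zako\"ian (2012) showed for related nonstationary models that quasi-likelihood still estimates the parameters of the multiplier. The parameters of the additive part drop out of the limit of the averaged likelihood. In model (\ref{mod2}) this leaves only $\phi$ and the product $b^2\sigma^2$, so it says nothing about $b^2$ itself.

In this paper, we prove that on the boundary model (\ref{modp}) is recurrent if and only if $p=2$, and we find the limit law of the number of returns. We then show that the GMLE of all four parameters of (\ref{mod2}) is consistent there and derive its limit distribution. The results are stated in Section 2, and Section 3 summarizes them. Section 4 contains the proofs.

\section{Recurrence and Asymptotic Results}
Let (\ref{modp}) hold for $t\ge1$, with arbitrary fixed initial values $Y_{1-p},\dots,Y_0$, and put $\mathcal F_t=\sigma\{\varepsilon_s:s\le t\}$. Our boundary assumption is
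\begin{equation}\label{bd}
E\ln|\phi+b\varepsilon_1|=0,\qquad v^2=E\ln^2|\phi+b\varepsilon_1|>0,\qquad E|\phi+b\varepsilon_1|^{-\delta}<\infty
\end{equation}
for some $\delta>0$. It forces $b\ne0$. For $b\neq0$ the last two conditions hold whenever $\varepsilon_1$ has a bounded density, but discrete and singular errors are also allowed. Below, $\mathcal E$ is a standard exponential variable and $\pi(f)=\int f\,d\pi$.

\begin{theorem}
Consider model (\ref{modp}) under (\ref{bd}).

(a) $|Y_n|\to\infty$ in probability, but $\liminf_n\max(|Y_{n+1}|,|Y_{n+2}|)<\infty$ almost surely.

(b) If $p=2$, then $\liminf_n\max_{1\le j\le k}|Y_{n+j}|<\infty$ almost surely for every $k$. If $p\ge3$, then $\max_{1\le j\le3}|Y_{n+j}|\to\infty$ almost surely.

(c) If $p=2$, there is a nonzero Radon measure $\Pi$ on $\mathbb R^2$, free of the initial values, such that for every continuous $f$ with compact support,
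$$\frac1{\ln n}\sum_{t=1}^nf(Y_{t-1},Y_t)\dto\Pi(f)\,\mathcal E.$$
\end{theorem}

\begin{remark}
Part (c) is an analogue of the laws of Kallianpur and Robbins (1953) and Erd\H os and Taylor (1960) for planar Brownian motion and random walk. For normal errors and $\phi=0$, the boundary is $b^2\sigma^2=2\exp(0.5772\ldots)\approx3.56$.
\end{remark}

We deduce Theorem 1 from a result on the recursion
\begin{equation}\label{diag}
X_{ni}=A_{ni}X_{n-1,i}+B_{ni},\quad i=1,\dots,d,\qquad X_0=x\in\mathbb R^d,
\end{equation}
where the $(A_n,B_n)$ are i.i.d.\ copies of a random vector $(A,B)\in\mathbb R^{2d}$. Its coordinates, written $A^{(i)}$ and $B^{(i)}$, may be dependent in any way. Assume that for some $\delta>0$, every $i$ and every $y\in\mathbb R$,
\begin{equation}\label{C}
\begin{gathered}
E\ln|A^{(i)}|=0,\qquad v_i^2=E\ln^2|A^{(i)}|>0,\qquad P(A^{(i)}y+B^{(i)}=y)<1,\\
E\big(|A^{(i)}|^\delta+|A^{(i)}|^{-\delta}+|B^{(i)}|^\delta\big)<\infty.
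\end{gathered}
\end{equation}
Let $\Gamma$ be the correlation matrix of $(\ln|A^{(1)}|,\dots,\ln|A^{(d)}|)$. Let $\mathcal C$ be the class of continuous functions that are $O(|x|^{-\kappa})$ at infinity for some $\kappa>0$.

\begin{theorem}
Under (\ref{C}), the following statements hold for every starting point $x$.

(a) If $d=2$ and $\Gamma_{12}\ge0$, then almost surely $|X_n|\le K$ infinitely often, where $K$ is a constant free of $x$.

(b) If $d=2$ and $\Gamma_{12}<0$, or if $d\ge3$ and $\Gamma=I$, then $\sum_n(1+|X_n|)^{-\kappa}<\infty$ almost surely for every $\kappa>0$. In particular $|X_n|\to\infty$.

(c) If $d=2$ and $\Gamma=I$, there is a nonzero invariant Radon measure $\pi$, free of $x$, such that every $f\in\mathcal C$ is integrable and $(\ln n)^{-1}\sum_{k<n}f(X_k)\dto\pi(f)\,\mathcal E$.
\end{theorem}

Next we turn to estimation in model (\ref{mod2}). Let $\theta=(\mu,\phi,\sigma^2,b^2)^\top$, with true value $\theta_0$. The GMLE $\hat\theta_n$ of Ling, Peng and Zhu (2014) maximizes $L_n=\sum_{t=1}^n\ell_t$ over a set $\Theta$, where
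$$\ell_t=-\frac12\left[\ln h_t+\frac{(Y_t-\mu_t)^2}{h_t}\right],\qquad \mu_t=\mu+\phi Y_{t-2},\qquad h_t=\sigma^2(1+b^2Y_{t-2}^2).$$
Their covariance estimator is $\hat C_n=n^{-1}\hat\Sigma_n^{-1}\hat\Omega_n\hat\Sigma_n^{-1}$, with
\begin{align*}
\hat\Sigma_n&=\frac1n\sum_{t=1}^n\left[\frac{\dot\mu_t\dot\mu_t^\top}{h_t}+\frac{\dot h_t\dot h_t^\top}{2h_t^2}\right],\\
\hat\Omega_n&=\frac1n\sum_{t=2}^n\left[(\dot\ell_t+\dot\ell_{t-1})(\dot\ell_t+\dot\ell_{t-1})^\top-\dot\ell_t\dot\ell_t^\top\right].
\end{align*}
Here a dot denotes the gradient, and all terms are evaluated at $\hat\theta_n$.

On the boundary it is natural to put $\alpha=b^2\sigma^2$ and to split the parameter into $\vartheta_1=(\phi,\alpha)^\top$ and $\vartheta_2=(\mu,\sigma^2)^\top$. The effective sample size for $\vartheta_2$ turns out to be
$$\Lambda_n=-\sum_{j=0}^1\ \min_{0\le k\le n}\ \sum_{1\le t\le k,\ t\equiv j\ ({\rm mod}\ 2)}\ln|\phi_0+b_0\varepsilon_{t-1}|.$$
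Lemma 5 below gives a nonzero Radon measure $\nu$ such that $\Lambda_n^{-1}\sum_{t\le n}f(Y_{t-2})\to\nu(f)$ almost surely for $f\in\mathcal C$. With $h=h(y)=\sigma_0^2+\alpha_0y^2$ and $z=\varepsilon_1+b_0y\varepsilon_0$, define
$$\Sigma_2={\rm diag}\{\nu(h^{-1}),\ \nu(h^{-2})/2\},\qquad
\Omega_2=\int{\rm Var}\left[\Big(\frac zh,\ \frac{z^2-h}{2h^2}\Big)^\top\right]\nu(dy).$$

\begin{theorem}
Suppose that (\ref{bd}) holds at the true parameter and $E\varepsilon_1^4<\infty$. Let $\Theta$ be a compact subset of $\mathbb R^2\times(0,\infty)^2$ with $\theta_0$ in its interior. Then as $n\to\infty$,

(a) $\hat\theta_n\to\theta_0$ almost surely;

(b) $\big(\sqrt n(\hat\vartheta_{1}-\vartheta_{10}),\ \sqrt{\Lambda_n}(\hat\vartheta_{2}-\vartheta_{20}),\ \Lambda_n/\sqrt n\big)\dto(Z_1,Z_2,\Lambda)$, where
\begin{gather*}
Z_1\sim N\big(0,{\rm Var}[(b_0\varepsilon_1,b_0^2\varepsilon_1^2)^\top]\big),\qquad Z_2\sim N(0,\Sigma_2^{-1}\Omega_2\Sigma_2^{-1}),\\
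\Lambda\overset{d}{=}v(|N_1|+|N_2|)/\sqrt2,
\end{gather*}
$N_1,N_2$ are independent standard normal variables, and $Z_2$ is independent of $(Z_1,\Lambda)$;

(c) $(\hat\theta_{ni}-\theta_{0i})/(\hat C_n)_{ii}^{1/2}\dto N(0,1)$ for $i=1,2,3,4$.
\end{theorem}

\begin{remark}
It follows that $n^{1/4}(\hat\vartheta_2-\vartheta_{20})\dto Z_2/\sqrt\Lambda$ and $n^{1/4}(\hat\theta_{n4}-b_0^2)\dto-b_0^2\sigma_0^{-2}Z_{22}/\sqrt\Lambda$, where $Z_{22}$ is the second coordinate of $Z_2$. Mixed normal limits at this rate are familiar for null recurrent processes; see Park and Phillips (2001) and H\"opfner and L\"ocherbach (2003). Here $\Lambda$ is a sum of two Brownian local times, one for each subsequence. Unlike the stationary case, the limit contains no lag-one covariance of the scores. The reason is that only about $\ln n$ of the roughly $\sqrt n$ informative observations are adjacent.
\end{remark}

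\begin{remark}
By (c), the confidence intervals designed for the stationary case remain valid on the boundary. Confidence ellipsoids need care. Suppose $\varepsilon_1$ takes at least three values, so that both covariance matrices in (b) are nonsingular. The proof of (c) shows that the Wald statistic for $(\vartheta_1,\vartheta_2)$ tends to $\chi^2_4$. The Wald statistic for $\theta$ is obtained from it by adding $(\hat\theta_{n3}-\sigma_0^2)(\hat\theta_{n4}-b_0^2)$ to $\hat\alpha-\alpha_0$. After multiplication by $\sqrt n$, this term tends in law to $-b_0^2Z_{22}^2/(\sigma_0^2\Lambda)$. Since $E\Lambda^{-2}=\infty$, the limit of that statistic has infinite mean and is not $\chi^2_4$.
\end{remark}

\section{Conclusions}
On the boundary of its stationarity region, the bilinear model (\ref{modp}) obeys P\'olya's dichotomy with the lag $p$ in the role of the dimension. The special model (\ref{mod2}) is the planar case. Its single observations are moderate about $\sqrt n$ times up to time $n$, and its consecutive pairs about $\ln n$ times. The first count keeps the GMLE consistent, and the second removes the serial correlation of its score. We do not claim that the rate $n^{1/4}$ is optimal among all estimators, and we have not treated the sign of $b$, which the GMLE does not identify.

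\section{Proofs}
Lemmas 1--4 concern the recursion (\ref{diag}) under (\ref{C}). We write $Tf(x)=E[f(X_1)|X_0=x]$ and $\Delta f=Tf-f$. The positive constants $c$ and $C$ may change from line to line. We often use the strong law for martingales in the following form.

\medskip\noindent
(M) \emph{Let $M_n$ be a square integrable martingale whose predictable variation is at most $CG_n$, with $G_n$ nondecreasing. Then almost surely $M_n$ converges on $\{G_\infty<\infty\}$, and $M_n=o(G_n)$ on $\{G_\infty=\infty\}$.}
\medskip

The first lemma replaces $V_0(x)=\ln(1+|x|)$ by a strictly subharmonic function. It takes care of all cancellations, one coordinate at a time.

\begin{lemma}
Let $d=1$. For every sufficiently small $\beta>0$ there is a continuous $V\ge1$ such that $V-V_0$ is bounded, $w=\Delta V$ is continuous, and
\begin{gather*}
c(1+|x|)^{-\beta}\le w(x)\le C(1+|x|)^{-\beta},\\
\big|V(Ax+B)-V(x)-\ln|A|\big|\le Zw(x),
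\end{gather*}
where the random variable $Z$ does not depend on $x$ and $EZ^6<\infty$.
\end{lemma}

\begin{proof}
Put $x'=Ax+B$ and $D=(1+|A|+|B|)(1+|A|^{-1})$. Then $D$ has a finite moment of some positive order, and
\begin{equation}\label{dist}
D^{-1}\le\frac{1+|x'|}{1+|x|}\le D,\qquad\left|\frac{1+|x'|}{|A|(1+|x|)}-1\right|\le\frac D{1+|x|}.
\end{equation}
Thus $|V_0(x')-V_0(x)-\ln|A||$ is always at most $2\ln D$, and it is at most $2D/(1+|x|)$ when $2D\le1+|x|$. So for every $s\in(0,1)$,
\begin{equation}\label{rem}
\big|V_0(x')-V_0(x)-\ln|A|\big|\le4(1+\ln D)D^s(1+|x|)^{-s}.
\end{equation}

Take $\beta<1/2$ with $ED^{7\beta}<\infty$, and let $J(x)=(1+|x|)^{-\beta}$. By (\ref{dist}), $J(x')\le D^\beta J(x)$. By (\ref{rem}) with $s=2\beta$, $|\Delta V_0|\le CJ^2$. Dominated convergence and Jensen's inequality give $TJ/J\to E|A|^{-\beta}>1$ as $|x|\to\infty$. Hence $\Delta(V_0+J)\ge cJ$ for $|x|\ge x_0$, say.

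The function $V_0+J$ increases with $|x|$ and is at least 1. Set $V_1=\max\{V_0+J,(V_0+J)(x_0)\}$. Then $|V_1-V_0|\le CJ$. The function $\Delta V_1$ is continuous, satisfies $0\le\Delta V_1\le CJ$ everywhere, and is at least $cJ$ for $|x|\ge x_0$.

The support of $(A,B)$ contains an affine map whose slope exceeds one in modulus. Its iterates send every point except its fixed point to infinity, and by (\ref{C}) some other map in the support moves that fixed point. So for each $x$ there is a $k$ with $T^k\Delta V_1(x)>0$. By continuity and compactness, there is an $m$ such that $w=m^{-1}\sum_{k=0}^{m-1}T^k\Delta V_1$ is positive on $[-x_0,x_0]$. Therefore $cJ\le w\le CJ$.

Take $V=m^{-1}\sum_{k=0}^{m-1}T^kV_1$. Then $\Delta V=w$. Also $0\le V-V_1\le CJ$, because $T^kV_1-V_1=\sum_{j<k}T^j\Delta V_1$. Thus $|V-V_0|\le CJ$, and (\ref{rem}) with $s=\beta$ gives the last claim with $Z=C(1+\ln D)D^\beta$.
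\end{proof}

\begin{lemma}
Let $d=1$, $S_n=\sum_{k=1}^n\ln|A_k|$, $m_n=-\min_{0\le k\le n}S_k$ and $G_n=\sum_{k<n}w(X_k)$.

(a) Almost surely, $V_0(X_n)-S_n\sim G_n\sim m_n\to\infty$. Moreover $G_n=O(\sum_{k<n}I(|X_k|\le K))$ for a constant $K$ free of $x$.

(b) $EV_0(X_n)=O(\sqrt n)$, and $\sum_{k<n}E(1+|X_k|)^{-\kappa}=O(\sqrt n)$ for every $\kappa>0$.
\end{lemma}

\begin{proof}
By Lemma 1, $V(X_n)-V(x)-S_n=G_n+M_n$, where the martingale $M_n$ has predictable variation at most $CG_n$. On $\{G_\infty<\infty\}$, (M) and $V\ge1$ would make $S_n$ bounded below. This has probability zero. So $G_n\to\infty$, and (M) gives $V_0(X_n)-S_n\sim G_n$. Since $V_0\ge0$, it follows that $m_n\le(1+o(1))G_n$.

Let $w'$ and $G_n'$ correspond to $\beta/2$. Both $G_n$ and $G_n'$ are equivalent to $V_0(X_n)-S_n$, so $G_n'\sim G_n$. Given $\epsilon\in(0,1)$, choose $K$ with $w\le\epsilon w'$ outside $[-K,K]$. The times with $|X_k|>K$ then contribute at most $(\epsilon+o(1))G_n$ to $G_n$. This proves the second claim in (a). It also shows that the last time $k<n$ with $|X_k|\le K$ satisfies $G_k\ge(1-\epsilon-o(1))G_n$. For this $k$ we have $m_n\ge-S_k\sim G_k$, which completes (a).

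For (b), note that $\Delta(V^2)=2Vw+E\{V(Ax+B)-V(x)\}^2$ is bounded. Hence $EV(X_n)^2=O(n)$ and $EG_n=EV(X_n)-V(x)=O(\sqrt n)$. Now take $\beta\le\kappa$.
\end{proof}

Applying Lemma 2(a) to each coordinate has three consequences in any dimension. First, $\{X_n\}$ is almost surely unbounded, since $\limsup S_n=\infty$. Second, Donsker's theorem gives
\begin{equation}\label{clt}
\ln(1+|X_{ni}|)/(v_i\sqrt n)\dto|N_1|.
\end{equation}
Third, $S_n\to-\infty$ along the visits to any bounded set. So two copies $X_n^x$ and $X_n^y$, started at $x$ and $y$ and driven by the same coefficients, satisfy
\begin{equation}\label{loc}
|X_n^x-X_n^y|\,I(|X_n^x|\le K)\to0\quad\text{for all $y$ and $K$, almost surely.}
\end{equation}
This is the local contraction property of Babillot, Bougerol and Elie (1997).

\begin{lemma}
(a) Suppose that some ball is almost surely visited infinitely often from every starting point. Then there is an invariant Radon measure $\pi$, with unbounded support, that has the following property for every starting point. Let $\omega>0$ be continuous, with $\sum_{k<n}\omega(X_k)=O(\sum_{k<n}I(|X_k|\le K))$ almost surely for some $K$. Then $\pi(\omega)<\infty$, and
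$$\sum_{k<n}f(X_k)\Big/\sum_{k<n}g(X_k)\to\pi(f)/\pi(g)\quad\text{almost surely}$$
for all continuous $f,g$ that are $o(\omega)$ at infinity and satisfy $\pi(g)>0$.

(b) If $d=1$, there is a Radon measure $\nu$, free of $x$ and with unbounded support, such that $m_n^{-1}\sum_{k<n}f(X_k)\to\nu(f)\in\mathbb R$ almost surely for every $f\in\mathcal C$.
\end{lemma}

\begin{proof}
We use a theorem from Peign\'e and Woess (2011, Section 2), which builds on work of Benda. If a chain generated by i.i.d.\ continuous maps of $\mathbb R^d$ satisfies (\ref{loc}) and $\liminf|X_n|<\infty$ almost surely, then it has a nonzero invariant Radon measure $\pi$, unique up to a factor, and the associated shift is conservative and ergodic. The support of $\pi$ is unbounded, since otherwise invariance would keep the chain bounded for $\pi$-almost every starting point.

Let $f$ and $\chi\ge0$ be continuous with compact support, with $\pi(\chi)>0$ and $\chi\ge1$ on $\{|x|\le K\}$. Let both supports lie in the ball of radius $K'-1$. By Hopf's ratio ergodic theorem there is a starting point $y$ from which, almost surely, $\sum\chi(X_k^y)$ diverges and the ratio limit with denominator $\chi$ holds for $f$ and for $I(|\cdot|\le K')$. By (\ref{loc}) and uniform continuity,
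$$f(X_k^x)-f(X_k^y)=o(1)\,I(|X_k^y|\le K'),$$
and the same holds for $\chi$. So the ratio limit for $(f,\chi)$ holds from every $x$.

Taking compactly supported $f\uparrow\omega$ gives $\pi(\omega)<\infty$. A continuous function that is $o(\omega)$ differs from one with compact support by at most $\epsilon\omega$, for any $\epsilon>0$. This proves (a).

For (b), apply (a) with $\omega=w'$ and $g=w$, where $\beta$ is so small that $f=o(w')$. By Lemma 2(a), the claim holds with $\nu=\pi/\pi(w)$. This measure does not depend on $\beta$, because $m_n$ does not.
\end{proof}

We now use Lyapunov functions in the manner of Lamperti (1960) and of Asymont, Fayolle and Menshikov (1995). Let $V^{(i)}$ be given by Lemma 1 for the $i$th coordinate. From now on put
$$u_i=V^{(i)}(x_i)/v_i,\quad w_i=\Delta u_i,\quad w=\sum_iw_i,\quad \omega_a=w|u|^{-a-1}+|u|^{-a-2}.$$
Note that $0<w_i\le Ce^{-cu_i}$. A function $F$ of $u\in\mathcal O=[0,\infty)^d\setminus\{0\}$ is also regarded as a function of $x$. Derivatives are taken in $u$, and $\mathcal LF=\frac12\sum_{i,j}\Gamma_{ij}\partial_i\partial_jF$.

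\begin{lemma}
(a) Let $H$ be smooth on $\mathcal O$ and homogeneous of degree $-a$, with $0<a<1$. Suppose that $\mathcal LH>0$ on $\mathcal O$, and that $\partial_iH>0$ wherever $u_i=0$. Then $c\omega_a\le\Delta H\le C\omega_a$ for large $|x|$, and $E\{H(X_1)-H(x)\}^2\le C\omega_a$ for all $x$.

(b) $\Delta\ln|u|=\mathcal L\ln|u|+o(\omega_{1/2})$ as $|x|\to\infty$.
\end{lemma}

\begin{proof}
Let $\eta=u(X_1)-u(x)$. By Lemma 1,
$$E\eta_i=w_i,\qquad E\eta_i\eta_j=\Gamma_{ij}+O(w),\qquad\sup_xE|\eta|^6<\infty.$$
Let $F=H$, or let $F=\ln|u|$ and $a=0$. The derivatives of $F$ of order $k\ge1$ are $O(|u|^{-a-k})$. They are bounded on the convex set $\prod_i[1/v_i,\infty)$, which contains all values of $u$. So the remainder after the second order Taylor polynomial is at most $C|\eta|^3|u|^{-a-3}$ if $|\eta|\le|u|/2$, and at most $C|\eta|^2\le C|\eta|^6|u|^{-4}$ otherwise. Hence
\begin{equation}\label{taylor}
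\Delta F=\sum_iw_i\partial_iF+\mathcal LF+O(w|u|^{-a-2}+|u|^{-a-3}).
\end{equation}

In (a), homogeneity and compactness give $c_1>0$ such that $\mathcal LH\ge c_1|u|^{-a-2}$, and $\partial_iH\ge c_1|u|^{-a-1}$ whenever $u_i\le c_1|u|$. If $u_i>c_1|u|$, then $w_i$ is exponentially small in $|u|$. The bounds on $\Delta H$ now follow from (\ref{taylor}). Further, $|H(u+\eta)-H(u)|$ is at most $C|\eta||u|^{-a-1}$ if $|\eta|\le|u|/2$, and at most $C|\eta|^2|u|^{-2}$ otherwise. This gives the second moment bound.

In (b), $w_i\partial_iF=w_iu_i|u|^{-2}$. This is at most $w|u|^{-7/4}$ if $u_i\le|u|^{1/4}$, and it is $O(|u|^{-3})$ otherwise. So (b) also follows from (\ref{taylor}).
\end{proof}

\begin{proof}[Proof of Theorem 2]
(a) For $a\in\{1/4,1/2\}$ let $H_a=(u_1^2+u_2^2-2\tau u_1u_2)^{-a/2}$. Since $\Gamma_{12}\ge0$, at $\tau=0$ we have
$$2\mathcal LH_a=a|u|^{-a-4}\{(a+2)u^\top\Gamma u-2|u|^2\}\ge a^2|u|^{-a-2}\quad\text{on }\mathcal O.$$
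So $\mathcal LH_a>0$ for a small $\tau\in(0,1)$, which we fix. Because $\tau>0$, we also have $\partial_iH_a>0$ where $u_i=0$. Thus Lemma 4(a) applies to $H_a$. Moreover
$$\mathcal L\ln|u|=-2\Gamma_{12}u_1u_2|u|^{-4}\le0.$$
By Lemma 4, $\Delta(\ln|u|-H_{1/2})\le0$ outside some ball. The function $\ln|u|-H_{1/2}$ is bounded below and tends to infinity with $|x|$. By supermartingale convergence, a path that never enters the ball is bounded, and this has probability zero. The Markov property gives (a).

(b) Let $Q$ have diagonal entries 1 and all other entries $\tau>0$, and let $H=-(u^\top Qu)^{-a/2}$. Then $\partial_iH>0$ on $\mathcal O$, and
\begin{gather*}
2\mathcal LH=a(u^\top Qu)^{-a/2-2}\{\Phi(u)-a\,u^\top Q\Gamma Qu\},\\
\Phi(u)={\rm tr}(Q\Gamma)\,u^\top Qu-2u^\top Q\Gamma Qu.
\end{gather*}
If $d\ge3$ and $\Gamma=I$, then $\Phi=(d-2)|u|^2$ at $\tau=0$, so $\Phi>0$ on $\mathcal O$ for small $\tau$. If $d=2$, direct calculation gives
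$$\Phi(u)=-2(\tau+\Gamma_{12})(\tau|u|^2+2u_1u_2),$$
which is positive on $\mathcal O$ for $0<\tau<-\Gamma_{12}$. In both cases Lemma 4(a) applies once $a$ is small.

For small $\epsilon>0$, the positive function $F=\min(-H,\epsilon)$ therefore has $\Delta F\le0$ everywhere and $\Delta F\le-c\omega_a$ for large $|x|$. The supermartingale $F(X_n)$ converges, and its limit is zero because $\{X_n\}$ is unbounded. So $|X_n|\to\infty$. Since $E\sum_n|\Delta F(X_n)|\le\epsilon$, we get $\sum_n\omega_a(X_n)<\infty$ almost surely. Finally $\omega_a\ge c(1+|x|)^{-\kappa}$, because $|u|$ grows logarithmically in $|x|$.

(c) Take $H_a$ from (a). Then $\Delta H_{1/4}\ge c\omega_{1/4}-CI(|x|\le K)$ for some $K$. The sequence $H_{1/4}(X_n)$ is bounded. Its martingale part has predictable variation at most $C\sum_{k<n}\omega_{1/4}(X_k)$, and this sum diverges by (a). So (M) shows that $\omega=\omega_{1/4}$ satisfies the hypothesis of Lemma 3(a).

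Now $\mathcal L\ln|u|=0$, so $c\omega_{1/2}\le\Delta(\ln|u|+H_{1/2})\le C\omega_{1/2}$ for large $|x|$. For a large constant $K_1>0$ put
$$F=\max(\ln|u|+H_{1/2},K_1),\qquad g=\Delta F,\qquad G_n=\sum_{k<n}g(X_k).$$
Then $g$ is continuous, nonnegative, and positive for large $|x|$. Taking the maximum adds a bounded function with bounded support, whose drift is $O(P(|\eta|>|u|/2))=O(|u|^{-6})$ at infinity. So $g\le C\omega_{1/2}$. Therefore $g$, $g(F+g)$ and every $f\in\mathcal C$ are $o(\omega_{1/4})$. As $\pi$ has unbounded support, $\pi(g)>0$, and we normalize $\pi$ by $\pi(g)=1/2$. Lemma 3(a) gives, almost surely,
\begin{equation}\label{ratio}
\sum_{k<n}f(X_k)/G_n\to2\pi(f),\qquad\sum_{k<n}\{g(F+g)\}(X_k)=O(G_n).
\end{equation}

It remains to prove $2G_n/\ln n\dto\mathcal E$. We use a discrete version of a martingale of Az\'ema and Yor (1979). For $\lambda>0$ we have $T(1+\lambda F)=1+\lambda F+\lambda g$, so
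\begin{equation}\label{AY}
E\big[\{1+\lambda F(X_n)\}e^{-\Psi_n}\big]=1+\lambda F(x),\qquad\Psi_n=\sum_{k<n}\ln\left(1+\frac{\lambda g(X_k)}{1+\lambda F(X_k)}\right).
\end{equation}
Each summand lies between $\lambda g-\lambda^2g(F+g)$ and $\lambda g$. Fix $s>0$ and take $\lambda=2s/\ln n$. By (\ref{ratio}), $\Psi_n=(1+o(1))\lambda G_n$, and hence $e^{-\Psi_n}-e^{-\lambda G_n}\to0$ almost surely.

By (\ref{clt}), $\lambda F(X_n)\to s$ in probability. Lemma 2(b) gives $Ee^{F(X_n)}=O(\sqrt n)$, so $P(F(X_n)>y\ln n)\le Cn^{1/2-y}$ and the convergence also holds in $L^1$. Now (\ref{AY}) yields $E\exp(-2sG_n/\ln n)\to1/(1+s)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem 1]
For $t\ge0$ define the $\mathcal F_t$-measurable vector $U_t\in\mathbb R^p$ by
$$U_{ti}=(\phi+b\varepsilon_{t+i-q})Y_{t+i-p}\quad(i\le q),\qquad U_{ti}=Y_{t+i-p}\quad(i>q).$$
For $p=2$ this is the state vector of Ling, Peng and Zhu (2014), with its coordinates interchanged. We have
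\begin{align*}
Y_{t+i}&=U_{ti}+\mu+\varepsilon_{t+i},&U_{t+p,i}&=(\phi+b\varepsilon_{t+p+i-q})Y_{t+i}&&(i\le q),\\
Y_{t+i}&=(\phi+b\varepsilon_{t+i-q})U_{ti}+\mu+\varepsilon_{t+i},&U_{t+p,i}&=Y_{t+i}&&(i>q).
\end{align*}
So, given $\mathcal F_t$, the sequence $\{U_{t+np}\}_{n\ge0}$ and each of its subvectors have the form (\ref{diag}). The $p$ multipliers involve the $p$ distinct errors $\varepsilon_{t+1},\dots,\varepsilon_{t+p}$, so $\Gamma=I$. In each coordinate the additive term is nondegenerate given the multiplier, so (\ref{C}) follows from (\ref{bd}). Also, (\ref{dist}) and Markov's inequality give a $\kappa>0$ such that
\begin{equation}\label{small}
P(|Y_{t+i}|\le K\,|\,\mathcal F_t)\le C_K(1+|U_{ti}|)^{-\kappa},\qquad1\le i\le p.
\end{equation}

Each subsequence $\{Y_{j+np}\}_n$ is itself a one-dimensional recursion satisfying (\ref{C}). Hence (\ref{clt}) gives $|Y_n|\to\infty$ in probability. By Theorem 2(a), $(U_{np,1},U_{np,2})$ visits a fixed ball infinitely often. For large $K$, at each visit the conditional probability that $|Y_{np+1}|$ and $|Y_{np+2}|$ are both at most $K$ exceeds $1/2$. The conditional Borel--Cantelli lemma gives (a). If $p=2$, these two coordinates form the whole state, and the same argument, along visits at least $k$ apart, applies to the next $k$ observations.

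If $p\ge3$, apply Theorem 2(b) to the first three coordinates. By (\ref{small}), the probabilities $P(\max_{j\le3}|Y_{t+j}|\le K|\mathcal F_t)$ are almost surely summable along each residue class of $t$ modulo $p$. These events belong to $\mathcal F_{t+p}$, so only finitely many of them occur. This proves (b).

For (c), write
$$E[f(Y_{2k},Y_{2k+1})+f(Y_{2k+1},Y_{2k+2})\,|\,\mathcal F_{2k}]=\tilde f(U_{2k}).$$
By dominated convergence and (\ref{small}), $\tilde f\in\mathcal C$. Up to a bounded term, the sum in (c) equals $\sum_{k<n/2}\tilde f(U_{2k})$ plus a martingale. The predictable variation of the martingale is at most $C\sum_{k<n/2}\widetilde{|f|}(U_{2k})$, which is $O_p(\ln n)$ by Theorem 2(c). By (M), the martingale is $o_p(\ln n)$. Theorem 2(c) now gives the claim with $\Pi(f)=\pi(\tilde f)$, a nonzero positive linear functional.
\end{proof}

The last lemma concerns model (\ref{mod2}). Both $\{Y_{2n}\}$ and $\{Y_{2n-1}\}$ are one-dimensional recursions with the same law of coefficients. Let $\nu$ be their common measure from Lemma 3(b), and put
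$$e_t=\frac{1+\varepsilon_{t-1}^2+\varepsilon_t^2}{1+|Y_{t-2}|}.$$
Almost surely $\Lambda_n\to\infty$ and $\Lambda_n=o(n)$. By Donsker's theorem, $\Lambda_n/\sqrt n\dto\Lambda>0$.

\begin{lemma}
Assume the conditions of Theorem 3. Let $\varphi$ be continuous with $|\varphi(y,x_1,x_2)|\le C(1+x_1^2+x_2^2)^j/(1+|y|)$. Put $\varphi_t=\varphi(Y_{t-2},\varepsilon_{t-1},\varepsilon_t)$ and $\bar\varphi(y)=E\varphi(y,\varepsilon_0,\varepsilon_1)$.

(a) If $j=1$, then $\Lambda_n^{-1}\sum_{t\le n}\varphi_t\to\nu(\bar\varphi)$ almost surely.

(b) If $j=2$, then $\max_{k\le n}|\sum_{t\le k}\varphi_t-\nu(\bar\varphi)\Lambda_k|=o_p(\sqrt n)$.

(c) $\sum_{t\le n}e_te_{t+1}=O_p(\ln n)$ and $E\max_{t\le n}e_t^2=o(\sqrt n)$.

(d) $\sum_{t\le n}e_ty_t=o_p(n^{3/4})$ for any identically distributed $y_t\ge0$ with $Ey_1^2<\infty$.
\end{lemma}

\begin{proof}
(a) Treat even and odd $t$ separately. The terms $\varphi_t-\bar\varphi(Y_{t-2})$ are then martingale differences with conditional variance at most $C(1+|Y_{t-2}|)^{-2}$. Apply Lemma 3(b) and (M).

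(b) Multiply $\varphi$ by a continuous, compactly supported cutoff in $(x_1,x_2)$ that equals one on the disc of radius $K$. Part (a) applies to the product. By Lemma 2(b), the remaining terms have expected absolute sum at most $\epsilon_K\sqrt n$, where $\epsilon_K\to0$ as $K\to\infty$. Their contribution to $\nu(\bar\varphi)$ also tends to zero.

(c) For $t\ge2$, we have $Y_{t-1}=U_{t-2,1}+\mu_0+\varepsilon_{t-1}$ and $Y_{t-2}=U_{t-2,2}$. Hence $e_te_{t+1}\le\Xi_t/(1+|U_{t-2}|)$, where
$$\Xi_t=C(1+|\varepsilon_{t-1}|)(1+\varepsilon_{t-1}^2+\varepsilon_t^2)(1+\varepsilon_t^2+\varepsilon_{t+1}^2)$$
is integrable and independent of $\mathcal F_{t-2}$. Let $O_t=\sum_{s=0}^{t-2}(1+|U_s|)^{-1}$. Theorem 2(c), applied to each parity, gives $O_n=O_p(\ln n)$. Since $O_t$ is $\mathcal F_{t-2}$-measurable,
$$E\sum_{t\ge2}e_te_{t+1}I(O_t\le K\ln n)\le CK\ln n.$$
This proves the first claim. For the second, Lemma 2(b) gives
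$$E\max_{t\le n}e_t^2\le K^2+\sum_{t\le n}Ee_t^2I(1+\varepsilon_{t-1}^2+\varepsilon_t^2>K)\le K^2+\epsilon_K\sqrt n.$$

(d) The sum is at most $K\sum e_t+(\sum e_t^2)^{1/2}\{\sum y_t^2I(y_t>K)\}^{1/2}$. The expectation of this bound is at most $CK\sqrt n+\epsilon_Kn^{3/4}$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
We use the coordinates $\vartheta=(\vartheta_1,\vartheta_2)$ on a compact box that contains the image of $\Theta$ and on which $\alpha,\sigma^2>0$. Write $y=Y_{t-2}$, $A=\phi_0+b_0\varepsilon_{t-1}$ and $B=\mu_0+\varepsilon_t$. Then
$$\ell_t=-\tfrac12\ln(1+y^2)+\ell_t^*(\vartheta_1)+r_t(\vartheta),\qquad\ell_t^*=-\tfrac12\{\ln\alpha+(A-\phi)^2/\alpha\},$$
where
$$-2r_t=\ln\frac{\sigma^2+\alpha y^2}{\alpha(1+y^2)}+\frac{(B-\mu)^2+2y(A-\phi)(B-\mu)-\sigma^2(A-\phi)^2/\alpha}{\sigma^2+\alpha y^2}.$$
The function $r_t$ and its derivatives up to order three are bounded by $Ce_t$. Let $R_n=\sum_{t\le n}r_t$. By Lemma 5(a) and equicontinuity, $R_n/\Lambda_n$ and its first two derivatives converge uniformly, almost surely. Denote the limit of $R_n/\Lambda_n$ by $R$.

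(a) Uniformly on the box, $R_n/n\to0$ and
$$\frac1n\sum_{t\le n}\ell_t^*\to-\frac12\left\{\ln\alpha+\frac{\alpha_0+(\phi-\phi_0)^2}{\alpha}\right\}.$$
The limit has the unique maximizer $\vartheta_{10}$, so $\hat\vartheta_1\to\vartheta_{10}$. Since $\theta_0$ is interior, $(\hat\vartheta_1,\vartheta_{20})$ is eventually admissible, and then $R_n(\hat\vartheta_1,\hat\vartheta_2)\ge R_n(\hat\vartheta_1,\vartheta_{20})$. So every limit point $\vartheta_2$ of $\hat\vartheta_2$ satisfies $R(\vartheta_{10},\vartheta_2)\ge R(\vartheta_0)$. With $h_*=\sigma^2+\alpha_0y^2$, however,
$$R(\vartheta_0)-R(\vartheta_{10},\vartheta_2)=\frac12\int\left\{\frac h{h_*}-1-\ln\frac h{h_*}+\frac{(\mu-\mu_0)^2}{h_*}\right\}d\nu.$$
This is positive unless $\vartheta_2=\vartheta_{20}$.

(b) Let $\mathsf N_n={\rm diag}(\sqrt n,\sqrt n,\sqrt{\Lambda_n},\sqrt{\Lambda_n})$ and $\Sigma_1={\rm diag}\{1/\alpha_0,1/(2\alpha_0^2)\}$. The off-diagonal block of the Hessian $\ddot L_n$ is $O(\Lambda_n)$. So by (a), almost surely and uniformly on the segment from $\vartheta_0$ to $\hat\vartheta$,
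\begin{equation}\label{hess}
\mathsf N_n^{-1}\ddot L_n\mathsf N_n^{-1}\to-{\rm diag}(\Sigma_1,\Sigma_2).
\end{equation}
At $\vartheta_0$, the gradients of $\ell_t$ and $\ell_t^*$ both have mean zero given $\mathcal F_{t-2}$. Lemma 5(a) therefore gives $\dot R_n(\vartheta_0)=o(\Lambda_n)$, and
\begin{equation}\label{fast}
\frac{\partial L_n(\vartheta_0)}{\partial\vartheta_1}=\Sigma_1\sum_{t\le n}(b_0\varepsilon_t,\ b_0^2\varepsilon_t^2-\alpha_0)^\top+o_p(\sqrt n).
\end{equation}

Let $s_t=\partial\ell_t(\vartheta_0)/\partial\vartheta_2$, $s_t'=E[s_t|\mathcal F_{t-1}]$ and $s_t''=s_t-s_t'$. All three have the form $\varphi_t$ and are bounded by $Ce_t$. Given $\mathcal F_{t-2}$, the vectors $s_t'$ and $s_t''$ are centered and uncorrelated. The variables $\zeta_t=s_t''+s_{t+1}'$ are martingale differences for $\{\mathcal F_t\}$, and $\sum_{t\le n}(s_t-\zeta_t)=O_p(1)$. By Lemma 5(b) and (c),
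\begin{equation}\label{qv}
\max_{k\le n}\Big|\sum_{t\le k}\zeta_t\zeta_t^\top-\Omega_2\Lambda_k\Big|=o_p(\sqrt n).
\end{equation}
With $\xi_t=\ln|\phi_0+b_0\varepsilon_t|$, define for $s\ge0$ the martingales
\begin{align*}
W_n(s)&=n^{-1/2}\sum_{t\le ns}\big(b_0\varepsilon_t,\ b_0^2\varepsilon_t^2-\alpha_0,\ \xi_tI(t\text{ even}),\ \xi_tI(t\text{ odd})\big)^\top,\\
M_n(s)&=n^{-1/4}\sum_{t\le ns}\zeta_t.
\end{align*}
By Donsker's theorem, $W_n$ converges to a Brownian motion $W$. Its last two coordinates $W^{(3)},W^{(4)}$ are independent, each with variance $v^2/2$ per unit time. Jointly, $\Lambda_{\lfloor ns\rfloor}/\sqrt n$ converges to
$$\Lambda(s)=-\min_{[0,s]}W^{(3)}-\min_{[0,s]}W^{(4)}.$$

We use two facts from Jacod and Shiryaev (2003, VI.4.13 and VI.6.30). Square integrable martingales starting at zero are tight if the traces of their predictable variations are tight with continuous limit points. If martingales converge in law and the expectations of their largest jumps on compact intervals are bounded, then their quadratic variations converge jointly to that of the limit.

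Here $E[|\zeta_t|^2|\mathcal F_{t-1}]\le C(e_t^2+e_{t+1}^2)$. So Lemma 5(b), applied to $e_t^2$, shows that $M_n$ is tight. By Lemma 5(c), its largest jump on a compact interval tends to zero in $L^2$, and the same holds for $W_n$. By Lemma 2(b), $M_n(s)$ is bounded in $L^2$. Hence every limit point $(W,M)$ of $(W_n,M_n)$ is a continuous martingale. Equation (\ref{qv}) gives $\langle M\rangle=\Omega_2\Lambda(\cdot)$, and Lemma 5(d) gives $\langle W,M\rangle=0$.

Knight's theorem says that orthogonal continuous martingales become independent Brownian motions when run on their own clocks (Revuz and Yor, 1999, Theorem V.1.9). Apply it after diagonalizing $\Omega_2$ and the covariance of $W$. It gives the representation $M=\Omega_2^{1/2}W'(\Lambda(\cdot))$ in law, where $W'$ is a standard Brownian motion independent of $W$. Consequently $\Lambda_n^{-1/2}\sum_{t\le n}s_t$ converges, jointly with $W_n$, to an $N(0,\Omega_2)$ vector independent of $W$. Combining this with (\ref{hess}), (\ref{fast}) and a Taylor expansion of $\dot L_n(\hat\vartheta)=0$ proves (b).

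(c) The matrices $\hat\Sigma_n$ and $\hat\Omega_n$ are sums of outer products of gradients. So $\hat C_n$ may be computed in the coordinates $\vartheta$ and then transformed by the Jacobian at $\hat\vartheta$. In these coordinates, the summands of $n\hat\Sigma_n$ differ from ${\rm diag}\{1/\hat\alpha,1/(2\hat\alpha^2),0,0\}$ by $O((1+|Y_{t-2}|)^{-1})$. Lemma 5(a) and consistency give
$$\mathsf N_n^{-1}(n\hat\Sigma_n)\mathsf N_n^{-1}\to{\rm diag}(\Sigma_1,\Sigma_2).$$
Next, $n\hat\Omega_n=\sum_{t=2}^n(\dot\ell_{t-1}\dot\ell_{t-1}^\top+\dot\ell_t\dot\ell_{t-1}^\top+\dot\ell_{t-1}\dot\ell_t^\top)$. The two blocks of $\dot\ell_t(\hat\vartheta)$ are
$$\dot\ell_t^*(\vartheta_{10})+o(1)(1+\varepsilon_{t-1}^2)+O(e_t)\qquad\text{and}\qquad s_t+o(1)e_t,$$
uniformly in $t$. The vectors $\dot\ell_t^*(\vartheta_{10})$ are i.i.d.\ and centered, with covariance $\Omega_1=\Sigma_1{\rm Var}(Z_1)\Sigma_1$. Since $\sum e_t^2=O_p(\sqrt n)$, the first diagonal block of $n\hat\Omega_n$ is $n\Omega_1+o_p(n)$. By Lemma 5(b) and (c), the second is $\Lambda_n\Omega_2+o_p(\sqrt n)$. By Lemma 5(d) with $y_t=1+\sum_{j=-2}^1\varepsilon_{t+j}^2$, the off-diagonal block is $o_p(n^{3/4})$. Thus, in the coordinates $\vartheta$,
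$$\mathsf N_n\hat C_n\mathsf N_n\to{\rm diag}\{{\rm Var}(Z_1),{\rm Var}(Z_2)\}\quad\text{in probability}.$$

The limiting variances for $\phi$ and $\mu$ are clearly positive. The one for $\sigma^2$ is positive because ${\rm Var}(z^2)\ge4b_0^2\sigma_0^4y^2$ and $\nu$ has unbounded support. Together with (b), this proves (c) for $i=1,2,3$. For $b^2=\alpha/\sigma^2$, the contribution of $\hat\alpha$ to both the error and its estimated variance is negligible, since $\Lambda_n/n\to0$. Its $t$-ratio is therefore minus that of $\sigma^2$, up to $o_p(1)$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aoun, R., Brofferio, S. and Peign\'e, M. (2024). Recurrence of multidimensional affine recursions in the critical case. arXiv preprint.

Aoun, R., Brofferio, S. and Peign\'e, M. (2026). Local contraction of stochastic affine recursions of $\mathbb R^d$. arXiv:2611.08806.

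Asymont, I. M., Fayolle, G. and Menshikov, M. V. (1995). Random walks in a quarter plane with zero drifts: transience and recurrence. \emph{J. Appl. Probab.} 32, 941--955.

Az\'ema, J. and Yor, M. (1979). Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, 90--115. Springer.

Babillot, M., Bougerol, P. and Elie, L. (1997). The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. \emph{Ann. Probab.} 25, 478--493.

Berkes, I., Horv\'ath, L. and Ling, S. (2009). Estimation in nonstationary random coefficient autoregressive models. \emph{J. Time Ser. Anal.} 30, 395--416.

Brofferio, S. (2003). How a centred random walk on the affine group goes to infinity. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39, 371--384.

Cygan, W. and Kloas, J. (2018). On recurrence of the multidimensional Lindley process. \emph{Electron. Commun. Probab.} 23.

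Erd\H os, P. and Taylor, S. J. (1960). Some problems concerning the structure of random walk paths. \emph{Acta Math. Acad. Sci. Hungar.} 11, 137--162.

Francq, C. and Zako\"ian, J.-M. (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80, 821--861.

Grahn, T. (1995). A conditional least squares approach to bilinear time series estimation. \emph{J. Time Ser. Anal.} 16, 509--529.

Grama, I., Mentemeier, S. and Xiao, H. (2026). On the tails of the invariant measure for multidimensional affine stochastic recursions in the critical case. arXiv:2609.25944.

Granger, C. W. J. and Andersen, A. P. (1978). \emph{An Introduction to Bilinear Time Series Models}. Vandenhoeck and Ruprecht.

H\"opfner, R. and L\"ocherbach, E. (2003). Limit theorems for null recurrent Markov processes. \emph{Mem. Amer. Math. Soc.} 161.

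Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Jensen, S. T. and Rahbek, A. (2004). Asymptotic normality of the QMLE estimator of ARCH in the nonstationary case. \emph{Econometrica} 72, 641--646.

Kallianpur, G. and Robbins, H. (1953). Ergodic property of the Brownian motion process. \emph{Proc. Nat. Acad. Sci. USA} 39, 525--533.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. \emph{J. Math. Anal. Appl.} 1, 314--330.

Ling, S., Peng, L. and Zhu, F. (2014). Inference for a special bilinear time series model. arXiv:1405.3029.

Liu, J. (1990). Estimation for some bilinear time series. \emph{Stochastic Models} 6, 649--665.

Park, J. Y. and Phillips, P. C. B. (2001). Nonlinear regressions with integrated time series. \emph{Econometrica} 69, 117--161.

Peign\'e, M. and Woess, W. (2011). Stochastic dynamical systems with weak contractivity properties I. Strong and local contractivity. \emph{Colloq. Math.} 125, 31--54.

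Peign\'e, M. and Woess, W. (2021). Recurrence of two-dimensional queueing processes, and random walk exit times from the quadrant. \emph{Ann. Appl. Probab.} 31, 2519--2537.

Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\par}
\end{document}
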